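\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\lang}{\mathcal L}
\newcommand{\PSem}{\mathrm{PSem}}
\newcommand{\PSyn}{\mathrm{PSyn}}

\title{A Short Proof of the Succinctness of\\ Good-for-MDPs B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Good-for-MDPs and good-for-games automata both restrict nondeterminism to choices that can be made while the input is read.
Schewe and Tang proved that, for B\"uchi acceptance, the former are exponentially more succinct than the latter.
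Their proof bounds the size of deterministic automata and then appeals to the quadratic determinisation of good-for-games B\"uchi automata.
We give a short, self-contained proof for the same automata, which have $n+2$ states over three letters.
Tossing coins shows that they are good-for-MDPs, and a pigeonhole argument shows that equivalent good-for-games B\"uchi automata need $2^{n-1}$ states.
The previous bound for this family was $\Omega(2^{n/2})$; one additional case yields the exact value $2^n+1$.
We also reprove the exponential gap between general and good-for-MDPs B\"uchi automata.
\end{abstract}

\section{Introduction}

A good-for-games (GfG) automaton can accept every word of its language by making choices that depend only on the letters read so far.
A good-for-MDPs (GfM) automaton need only make such choices well enough to lose no probability when its input comes from a finite Markov decision process.
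Schewe and Tang~\cite{ST} showed that, for B\"uchi automata, the weaker requirement can save exponentially many states.
How much machinery does it take to see this?

Their witnesses are GfM automata $\G_n$ with $n+2$ states and $3n+7$ transitions.
They run a marking algorithm on an equivalent deterministic B\"uchi automaton, extract an automaton on finite words from it, and obtain a lower bound of $2^n/(n+2)$ states.
The quadratic determinisation theorem of Kuperberg and Skrzypczak~\cite{KS} turns this into $\Omega(2^{n/2}/\sqrt n)$ for GfG B\"uchi automata.
The extended version with Zhanabekova~\cite{STZ} improves the two bounds to $2^{n-1}$ and $\Omega(2^{n/2})$, and still relies on~\cite{KS}.

We prove from the definitions that $\G_n$ is GfM and that every equivalent GfG B\"uchi automaton has at least $2^{n-1}$ states.
This implies all four bounds above.
The proof uses no determinisation, no automata on finite words, and no end-components.
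A small refinement shows that the minimum is exactly $2^n+1$.
We then give a short proof of the second gap from~\cite{ST}, between general and GfM B\"uchi automata, including its versions for unambiguous and separating automata.

All languages and witness automata below are those of~\cite{ST}.
The closest precedent for our GfG lower bound is due to Abu Radi and Kupferman~\cite[Theorem~3.3]{AK}.
They give semantically deterministic B\"uchi automata with $3n+3$ states, with acceptance on transitions and an alphabet that grows with $n$, whose GfG equivalents need $2^n$ states.
Together with the theorem that semantically deterministic B\"uchi automata are GfM~\cite{AKL}, this is a second route to the gap in the number of states.
They too avoid determinisation and use a GfG strategy to assemble an accepting run on a word outside the language, so we do not claim this plan as new.
We carry it out on the original three-letter family by repeating a single step, without case distinctions, preprocessing of the automaton, or the theory of semantic determinism.

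Resolving nondeterminism by coin tosses is also a known idea.
Henzinger, Prakash, and Thejaswini~\cite{HPT} study it, and show that B\"uchi automata that allow for it can be exponentially smaller than GfG ones.
Its connection to the GfM property appears there and in~\cite[Theorem~2]{WDLST}.
We include the few lines needed for $\G_n$.

\section{Preliminaries}

Throughout, $n\ge1$ and $\Sigma=\{0,1,\$\}$.
Positions in words are counted from $1$, and $\varepsilon$ is the empty word.

\subsection{Automata}

A \emph{nondeterministic B\"uchi automaton} (NBA) $\A=(\Sigma,Q,q_0,\delta,F)$ has finitely many states $Q$, an initial state $q_0$, transitions $\delta\colon Q\times\Sigma\to2^Q$, and final states $F\subseteq Q$.
A \emph{run} on $a_1a_2\cdots$ is a sequence $p_0p_1\cdots$ of states with $p_t\in\delta(p_{t-1},a_t)$ for all $t\geq 1$; it starts in $q_0$ unless we say otherwise.
It is \emph{accepting} if it visits $F$ infinitely often, and $\lang(\A)$ is the set of words with an accepting run.
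An NBA is \emph{deterministic} (a DBA) if all sets $\delta(q,a)$ are singletons.

An NBA is \emph{good-for-games}~\cite{HP} if there is a \emph{strategy} $g\colon\Sigma^*\to Q$ such that
\[ g(\varepsilon),\ g(a_1),\ g(a_1a_2),\ \ldots \]
is an accepting run on $a_1a_2\cdots$ whenever this word is in $\lang(\A)$.
Every DBA is GfG.

\subsection{MDPs and Their Product with NBAs}

A finite \emph{Markov decision process} (MDP) $\M$ has finitely many states, one of them initial, and a finite nonempty set of actions at each state.
In each step a controller picks an action.
A letter and the next state are then drawn from a distribution that depends on the current state and this action.
A \emph{Markov chain} is an MDP with one action per state.
The controller's strategies may use the history and may randomise.
We write $\PSem^\M_\A$ for the supremum, over all strategies, of the probability that the emitted word is in $\lang(\A)$.

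In the \emph{product} $\M\times\A$ the controller also builds a run of $\A$.
After each letter it picks a transition on that letter, and it fails if there is none.%
\footnote{The product as printed in~\cite{ST} fixes the automaton's next state before the letter is drawn. Taken literally, this would prevent even DBAs from being GfM, contrary to what is stated there. The extended version~\cite{STZ} labels states, so that the letter is known, as it is here. Our proofs apply equally to that convention.}
We write $\PSyn^\M_\A$ for the supremum of the probability of building an accepting run.
Only words in $\lang(\A)$ have such runs, so $\PSyn^\M_\A\le\PSem^\M_\A$.

\begin{definition}[\cite{HPSSTW}]
An NBA $\A$ is \emph{good-for-MDPs} if $\PSyn^\M_\A=\PSem^\M_\A$ for every finite MDP~$\M$.
\end{definition}

\section{Outline}

Call an occurrence of a factor from $1\{0,1\}^{n-1}\$$ a \emph{match}.
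As in~\cite{ST}, let $\lang_n^\omega$ denote the set of infinite words with infinitely many matches.

The automaton $\G_n$ guesses where a match starts.
A wrong guess costs only a bounded delay, so random guesses almost surely succeed infinitely often.
This makes $\G_n$ GfM.

A GfG strategy with too few states confuses two blocks of $n$ bits after every history.
We continue so that only one of the two leads to a match, and always feed that one to the strategy, which must therefore accept.
Exchanging the blocks afterwards gives an accepting run on a word with no match.
The new run need not follow the strategy: any accepting run is a contradiction.
This is why there is no need to determinise.

\section{GfM vs GfG}

\subsection{The GfM NBA $\G_n$}

The NBA $\G_n$ has states $q_0,\ldots,q_n,f$, of which only $f$ is final.
It has the transitions
\begin{equation}\label{eq:chain}
q_0\xrightarrow{0,1}q_0,\qquad q_0\xrightarrow{1}q_1,\qquad q_i\xrightarrow{0,1}q_{i+1}\quad(1\le i<n),
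\end{equation}
the transition $q_n\xrightarrow{\$}f$, and a transition to $q_0$ for every pair of a state and a letter not covered so far.
This makes $3n+7$ transitions, and the only choice is in $q_0$ on the letter $1$.

Let $c_1,c_2,\ldots$ be independent fair coins.
The \emph{random run} on a word resolves a choice at the $t$-th letter by moving to $q_1$ if $c_t$ shows heads, and by staying in $q_0$ otherwise.

\begin{lemma}\label{lem:random}
$\G_n$ recognises $\lang_n^\omega$, and the random run on each word of $\lang_n^\omega$ is almost surely accepting.
\end{lemma}

\begin{proof}
A run can enter $f$ only at the end of a match, so $\lang(\G_n)\subseteq\lang_n^\omega$.

Now fix a word in $\lang_n^\omega$.
After $n+1$ consecutive tails the random run is in $q_0$, whatever its state was before.
So, if a match starts at a position $t>n+1$, and $c_{t-n-1},\ldots,c_{t-1}$ show tails while $c_t$ shows heads, then the run follows this match to $f$.
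This event has probability $2^{-(n+2)}$.
Choose infinitely many such positions $t$, at least $n+2$ apart.
Their events are independent, so almost surely infinitely many of them occur.
In particular, the word has an accepting run.
\end{proof}

\begin{lemma}\label{lem:gfm}
$\G_n$ is GfM.
\end{lemma}

\begin{proof}
Let $\mu$ be a strategy for an MDP $\M$.
In $\M\times\G_n$, pick actions by $\mu$ and build the random run.
The emitted word is distributed as under $\mu$ and is independent of the coins.
By Lemma~\ref{lem:random} and Fubini's theorem, the probability that the run is accepting equals the probability that this word is in $\lang_n^\omega$.
Taking the supremum over $\mu$ gives $\PSyn^\M_{\G_n}\ge\PSem^\M_{\G_n}$.
\end{proof}

\subsection{The Lower Bound for GfG Automata}

\begin{theorem}\label{thm:gfg}
Every GfG NBA for $\lang_n^\omega$ has at least $2^{n-1}$ states.
\end{theorem}

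\begin{proof}
Suppose that such an NBA has fewer than $2^{n-1}$ states, and let $g$ be its strategy.
Every finite word is a prefix of a word in $\lang_n^\omega$, so $g$ follows transitions on all inputs.

Fix $h\in\Sigma^*$.
For $u\in\{0,1\}^n$, consider the path from $g(h)$ to $g(hu)$ that $g$ takes when it reads $u$ after $h$.
Let the \emph{record} of $u$ consist of the last state of this path and one bit, which says whether some step of the path enters a final state.
There are fewer than $2^n$ possible records, so two words $u\ne v$ have the same record.
Name them so that, at some position $i$, the word $u$ has a $1$ and $v$ has a $0$, and put $z=0^{i-1}\$$.
The $n$-th letter before the $\$$ is then $1$ in $uz$ and $0$ in $vz$.

Start with $h=\varepsilon$ and repeat this step forever, each time replacing $h$ by $huz$.
The words $u_k,v_k,z_k$ chosen in rounds $k=1,2,\ldots$ form
\[ \alpha=u_1z_1\,u_2z_2\cdots\qquad\text{and}\qquad\beta=v_1z_1\,v_2z_2\cdots . \]
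As $\alpha$ has infinitely many matches, the run of $g$ on $\alpha$ is accepting.
In this run, replace the path on each $u_k$ by the path on $v_k$ from the same round.
The two paths have the same first and last states, and one enters a final state if and only if the other does.
The result is therefore an accepting run on $\beta$.
But $\beta$ has no match, a contradiction.
\end{proof}

Lemmas~\ref{lem:random} and~\ref{lem:gfm} and Theorem~\ref{thm:gfg} give the main result of~\cite{ST}, with a better bound.

\begin{corollary}\label{cor:main}
For every $n\geq 1$, there is a GfM NBA over three letters, with $n+2$ states and $3n+7$ transitions, such that every equivalent GfG NBA, and hence every equivalent DBA, has at least $2^{n-1}$ states.
\end{corollary}

\subsection{The Exact Size}

The following refinement is not needed for Corollary~\ref{cor:main}.

\begin{proposition}
The smallest GfG NBA and the smallest DBA for $\lang_n^\omega$ both have exactly $2^n+1$ states.
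\end{proposition}

\begin{proof}
For the upper bound, take the DBA with states $\{0,1\}^n\cup\{f\}$, initial state $0^n$, and final state $f$.
On a bit $a$, it moves from $b_1\cdots b_n$ to $b_2\cdots b_na$.
On $\$$, it moves to $f$ if $b_1=1$, and to $0^n$ otherwise.
The state $f$ has the same successors as $0^n$.
This DBA enters $f$ exactly at the ends of matches.

A GfG NBA for $\lang_n^\omega$ has a final state, so it remains to show that it has at least $2^n$ non-final states.
Suppose it has fewer, and add one case to the rounds in the proof of Theorem~\ref{thm:gfg}.
If the path on some $u\in\{0,1\}^n$ enters a final state, take this $u$, with $v=u$ and $z=\varepsilon$.
Otherwise every record consists of a non-final state and the bit `no', so two records coincide and we choose $u,v,z$ as before.
The run of $g$ on $\alpha$ is still accepting: either the first case occurs infinitely often, or $\alpha\in\lang_n^\omega$.
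The word $\beta$ still has no match, and the same replacement gives an accepting run on it, a contradiction.
\end{proof}

\section{GfM vs General Nondeterminism}\label{sec:nba}

With $\lang_n=\{0,1\}^*1\{0,1\}^{n-1}\$$, the second gap in~\cite{ST} concerns the reachability and safety languages
\[ \lang_n^r=\lang_n\,\Sigma^\omega\qquad\text{and}\qquad\lang_n^s=\lang_n\,\$^\omega\cup\{0,1\}^\omega . \]
Like Schewe and Tang, we use one Markov chain for each $u\in\{0,1\}^n$.
Our chains branch into finitely many ultimately periodic words, a device also used in~\cite[Lemma~3.6]{STZ}.
They emit only accepted words, so there are no acceptance probabilities to compute.

\begin{theorem}[\cite{ST}]\label{thm:gfm}
Every GfM NBA for $\lang_n^r$ or for $\lang_n^s$ has at least $2^n$ states other than accepting and rejecting sinks.
\end{theorem}

\begin{proof}
Let $\A$ be such an NBA.
Consider the test words $\tau_j=1^j\$^\omega$ for $0\le j\le n$.
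For $u\in\{0,1\}^n$, we have $u\tau_j\in\lang(\A)$ exactly if the $(j+1)$-th letter of $u1$ is $1$.
Hence $T_u=\{\tau_j\mid u\tau_j\in\lang(\A)\}$ is nonempty and determines $u$.

Let $\M$ be a finite Markov chain that emits $u$, and only then picks a word of $T_u$ uniformly at random and emits it.
Then $\PSem^\M_\A=1$.
If every state reachable on $u$ rejected some word of $T_u$, we would have $\PSyn^\M_\A\le1-1/|T_u|$.
So some state $p_u$ reachable on $u$ accepts all of $T_u$.
Being reachable on $u$, it accepts no other test word.
The $2^n$ states $p_u$ are therefore distinct.
None is a sink, as each accepts $1^n\$^\omega$ and rejects $0^n\$^\omega$.
\end{proof}

An NBA is \emph{unambiguous} if no word has two accepting runs, \emph{strongly unambiguous} if no word has two runs, and \emph{separating} if no word is accepted from two states.
It is a \emph{safety} automaton if all states are final, and a \emph{reachability} automaton if its only final state is a sink.
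The three small automata of~\cite{ST} start in $q_0$ and extend the transitions~\eqref{eq:chain} on $q_0,\ldots,q_n$:
\begin{itemize}
\item $\mathcal S_n$ adds $q_n\xrightarrow{\$}q_n$. All states are final.
\item $\mathcal R_n$ adds a state $f$ with $q_n\xrightarrow{\$}f$ and $f\xrightarrow{0,1,\$}f$. Only $f$ is final.
\item $\mathcal R_n'$ adds a state $f$ with $f\xrightarrow{0,1}f$ and $f\xrightarrow{0}q_1$, and $\$$-transitions from $q_n$ to all $n+2$ states. The final states are $q_n$ and $f$.
\end{itemize}
Their properties are checked in Appendix~\ref{app}.

\begin{lemma}[\cite{ST}]\label{lem:small}
$\mathcal S_n$ is a strongly unambiguous separating safety automaton for $\lang_n^s$,
$\mathcal R_n$ is an unambiguous reachability automaton for $\lang_n^r$, and
$\mathcal R_n'$ is a separating automaton for $\lang_n^r$.
\end{lemma}

\begin{corollary}
Each of the following classes contains, for every $n\geq1$, an NBA with at most $n+2$ states and $O(n)$ transitions whose equivalent GfM NBAs have at least $2^n$ states:
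strongly unambiguous separating safety automata, unambiguous reachability automata, and separating automata for reachability languages.
\end{corollary}

\section{Conclusion}

The gap between GfM and GfG B\"uchi automata rests on two elementary facts about $\lang_n^\omega$.
Random guessing finds infinitely many matches, whereas a strategy that must succeed on every word cannot keep confusing blocks of $n$ bits.
The same reasoning determines the exact cost of making $\G_n$ good-for-games: $2^n+1$ states, as many as for making it deterministic.

\appendix
\section{Proofs for Section~\ref{sec:nba}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
In $\mathcal S_n$, the state $q_i$ with $i\ge1$ accepts $\{0,1\}^{n-i}\$^\omega$, and so $q_0$ accepts $\lang_n^s$.
These languages are disjoint: the first $\$$ is at position $n-i+1$ for $q_i$, and it is absent or after position $n$ for $q_0$.
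All runs are accepting, so two different runs on one word would give a suffix that is accepted from two states.
Hence $\mathcal S_n$ is strongly unambiguous.

An accepting run of $\mathcal R_n$ must enter $f$ on the first $\$$.
It must therefore move from $q_0$ to $q_1$ exactly $n$ letters earlier, reading a $1$.
This determines the run, and the run exists precisely for the words in $\lang_n^r$.

For $\mathcal R_n'$, give each infinite word a \emph{type}.
The type is $q_i$ if the first $\$$ is at position $n-i+1$ with $1\le i\le n$, it is $q_0$ if the word is in $\lang_n^r$, and it is $f$ otherwise.
Each state has exactly one predecessor on each letter.
On $\$$, this predecessor is $q_n$.
On a bit $a$, the states $q_0$ and $f$ are their own predecessors, that of $q_i$ is $q_{i-1}$ for $i\ge2$, and that of $q_1$ is $q_0$ if $a=1$ and $f$ if $a=0$.
In every case, the predecessor of the type of a word $\gamma$ on a letter $a$ is the type of $a\gamma$.

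The types of the successive suffixes of a word thus form a run from the type of that word.
This run is accepting, because it is in $q_n$ before every $\$$ and in $f$ once no $\$$ remains.
Every accepting run, from any state, shares these two properties: only $q_n$ can read $\$$, and the only runs on a word without $\$$ are $q_0^\omega$, which is rejecting, and $f^\omega$.
So every accepting run agrees with the run of types at infinitely many positions, and hence everywhere, as predecessors are unique.
Each word is therefore accepted from its type and from no other state.
It follows that $\mathcal R_n'$ is separating and recognises $\lang_n^r$.
\end{proof}

\end{document}
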